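\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Convergence for Gaussian Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Conditional covariance, Schur complement, singular limit,
bordered matrix, augmented system}

\begin{document}

\begin{abstract}
Gaussian conditional covariances can be discontinuous at a singular joint
distribution. Lumpp and Drton gave conditions on the first-order expansion of
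a sequence of covariance matrices that rule out such a jump. Their proof rests
on asymptotic expansions of determinants. We give a short proof of the full
theorem that needs no such expansions. Their determinantal condition says that
a bordered matrix is invertible, and the regression coefficients solve a
linear system whose coefficient matrix tends to this bordered matrix.
Continuity of the ordinary matrix inverse then gives the result.
\end{abstract}

\maketitle

\section{Introduction}

Consider a centered Gaussian vector $X$ in $\R^p$ whose covariance matrix
$\Sigma$ may be singular, and split $[p]=\{1,\dots,p\}$ into two sets $S$ and
$R$. After conditioning on $X_S$, the covariance matrix of $X_R$ is
\begin{equation}\label{eq:schur}
  \Sigma_{R\mid S}=\Sigma_{R,R}-\Sigma_{R,S}(\Sigma_{S,S})^+\Sigma_{S,R}.
\end{equation}
Here $A^+$ is the pseudoinverse of $A$, of which we use only the property
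$AA^+A=A$. We keep the notation \eqref{eq:schur} for matrices that are not
positive semidefinite. The question is when $\Sigma^{(m)}\to\Sigma$ implies
$\Sigma^{(m)}_{R\mid S}\to\Sigma_{R\mid S}$.

The implication can fail; see \citet[Example~3.11]{lauritzen}. It holds if the
blocks $\Sigma^{(m)}_{S,S}$ have the same rank as their limit, because their
pseudoinverses then converge \citep{stewart}. Prompted by a problem of
\citet{boege}, and extending work of \citet[Section~7]{berczi}, \citet{lumpp}
found sufficient conditions that allow the rank to drop. The purpose of this
note is to prove their theorem more simply.

\medskip
\textbf{Notation.}
We follow \citet{lumpp}. Thus $s(\alpha)$ is the sum of the elements of an
index set $\alpha$, the all-ones vector in $\R^n$ is $\one_n$, the column
space of $A$ is $\im(A)$, and $[A\mid B]$ consists of the columns of $A$
followed by those of $B$. Rows and columns of submatrices are listed in
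increasing order. For $0\le r\le k$, $U,V\in\R^{k\times r}$ and
$G\in\R^{k\times k}$, put
\begin{equation}\label{eq:f}
  f_{\mathrm{asy}}(U,V,G)
  =\sum_{\substack{\alpha\subseteq[k]\\|\alpha|=k-r}}
   (-1)^{s([k-r])+s(\alpha)}
   \det\big[G_{[k],\alpha}\mid U\big]\,
   \det\big(V_{[k]\setminus\alpha,[r]}\big)
\end{equation}
and $f(U,G)=f_{\mathrm{asy}}(U,U,G)$. Empty blocks are omitted, and the empty
determinant is $1$.

\begin{example}\label{ex:f}
For $G=(g_{ij})\in\R^{2\times2}$, the definition gives
\[
  f(\one_2,G)=g_{11}-g_{12}-g_{21}+g_{22}
  =-\det\begin{pmatrix}g_{11}&g_{12}&1\\g_{21}&g_{22}&1\\1&1&0\end{pmatrix}.
\]
We will see that, up to sign, the sum \eqref{eq:f} is always a single bordered
determinant.
\end{example}

We prove the following statement.

\begin{theorem}[Theorem~1.2 in \citealp{lumpp}]\label{thm:main}
Suppose that the invertible symmetric matrices
$\Sigma^{(m)}\in\R^{p\times p}$ satisfy
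\[
  \Sigma^{(m)}=\Sigma+\frac1m\Sigma^{(1,\infty)}+o\left(\frac1m\right)
  \qquad(m\to\infty)
\]
with $\Sigma$ singular. Fix $S\subset[p]$ of size $k<p$, with complement $R$.
Let $r$ be the rank of $\Sigma_{S,S}$, and write $\Sigma_{S,S}=UBU^T$ with
$U\in\R^{k\times r}$ and an invertible $B\in\R^{r\times r}$. Assume that
\begin{itemize}
  \item[(i)] $f\big(U,\Sigma^{(1,\infty)}_{S,S}\big)\neq0$, and
  \item[(ii)] $\im(\Sigma_{S,R})\subseteq\im(\Sigma_{S,S})$.
\end{itemize}
Then $\Sigma^{(m)}_{R\mid S}\to\Sigma_{R\mid S}$.
\end{theorem}

The only earlier proof we know is that of Lumpp and Drton. We keep their plan
of showing that the regression coefficients
$(\Sigma^{(m)}_{S,S})^{-1}\Sigma^{(m)}_{S,R}$ converge and then passing to the
limit in the normal equations. To obtain convergence, they write each
coefficient as a ratio of two determinants that tend to zero. They control the
two rates with a generalized matrix determinant lemma, derived from the
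Cauchy--Binet formula, and a second lemma that bounds the effect of the
remainder $o(1/m)$ minor by minor. We replace this analysis by one Laplace
expansion and one block multiplication, which lead to a linear system with a
nonsingular limit. No rates are compared, no remainder is estimated, and no
change of basis is made.

Both ingredients have precedents. Enlarging an ill-conditioned system by
auxiliary unknowns is a standard device for quadratic penalty methods in
optimization, and we borrow it from there; see \citet{gould} and
\citet[Section~17.1]{nocedal}. The bordered determinant is known to give, up
to sign, the coefficient of $t^r$ in $\det(G+tUU^T)$
\citep[Section~3.4]{barthelme}. For the general theory of inverting analytic
perturbations of a singular matrix, see \citet{avrachenkov}. Our contribution
is the observation that (i) is exactly the nonsingularity of the limiting
enlarged system. The proof uses no result from these works.

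\begin{remark}\label{rem:asy}
\citet[Remark~1.4]{lumpp} also state a version for nonsymmetric matrices. In
it, the rank decomposition is $\Sigma_{S,S}=UBV^T$, condition (i) becomes
$f_{\mathrm{asy}}\big(U,V,\Sigma^{(1,\infty)}_{S,S}\big)\ne0$, and (ii) is
supplemented by $\im((\Sigma_{R,S})^T)\subseteq\im((\Sigma_{S,S})^T)$. Our
argument proves this version too.
\end{remark}

Section~\ref{sec:application} shows the idea in a small graphical model.
Section~\ref{sec:proof} contains the entire proof and does not depend on that
example. In Section~\ref{sec:toeplitz}, the bordered matrix is used to check
condition (i) for the Toeplitz matrices considered by Lumpp and Drton.

\section{Motivating application}\label{sec:application}

In a graphical continuous Lyapunov model, the covariance matrix solves
\begin{equation}\label{eq:lyap}
  M\Sigma+\Sigma M^T+2I_p=0,
\end{equation}
where $M$ is stable and its off-diagonal support is prescribed by a directed
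graph. Sending suitable entries of $M$ to infinity makes a variable a copy of
its parent. This reduces questions about conditional dependence along long
paths to short ones, provided that the conditional covariances converge
\citep{boege,lumpp}.

\begin{example}
For the path $1\to2\to3$, take
\[
  M^{(m)}=\begin{pmatrix}-1&0&0\\1&-1&0\\0&m&-m\end{pmatrix},
  \qquad
  \Sigma^{(m)}=\begin{pmatrix}
    1&\frac12&\frac{m}{2(m+1)}\\[1mm]
    \frac12&\frac32&a_m\\[1mm]
    \frac{m}{2(m+1)}&a_m&a_m+\frac1m
  \end{pmatrix},
\]
where $a_m=\frac{m(3m+4)}{2(m+1)^2}=\frac32-\frac1m+o(\frac1m)$. This pair
solves \eqref{eq:lyap}. The coefficients $z=(z_1,z_2)^T$ in the regression of
$X_1$ on $(X_2,X_3)$ satisfy
\[
  \Big(\tfrac32\one_2\one_2^T+\tfrac1mG_m\Big)z=\tfrac12\one_2+\tfrac1mh_m,
  \quad\text{where}\quad
  G_m\to\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\quad
  h_m\to\begin{pmatrix}0\\-\frac12\end{pmatrix}.
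\]
In the limit, both equations reduce to $z_1+z_2=\frac13$ and no longer
determine $z$. To retain the lost information, treat the rescaled error
$y=\frac{3m}{2}(z_1+z_2-\frac13)$ as a third unknown. The equations become
\[
  G_mz+y\one_2=h_m,\qquad z_1+z_2-\tfrac{2}{3m}y=\tfrac13.
\]
By Example~\ref{ex:f}, the coefficient matrix now tends to a matrix with
determinant $-2$. Hence the solution converges, and solving the limiting
system gives $z\to(\frac5{12},-\frac1{12})^T$. The conditional variance of
$X_1$ tends to $1-\frac12\cdot\frac13=\frac56$, which is its value under the
singular limit.
\end{example}

\section{Proof of the theorem}\label{sec:proof}

We first identify $f_{\mathrm{asy}}$. Recall the Laplace expansion of an
$n\times n$ matrix $K$ along a set of rows $\gamma$
\citep[Section~0.8.9]{horn}:
\[
  \det K=\sum_{\beta\subseteq[n],\ |\beta|=|\gamma|}
  (-1)^{s(\gamma)+s(\beta)}\det(K_{\gamma,\beta})
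  \det(K_{[n]\setminus\gamma,[n]\setminus\beta}).
\]

\begin{lemma}\label{lem:border}
For all $U,V\in\R^{k\times r}$ and $G\in\R^{k\times k}$,
\[
  \det\begin{pmatrix}G&U\\V^T&0\end{pmatrix}=(-1)^rf_{\mathrm{asy}}(U,V,G).
\]
\end{lemma}

\begin{proof}
Expand along the last $r$ rows. Because of the zero block, only column sets
$\beta\subseteq[k]$ contribute. With $\alpha=[k]\setminus\beta$, the two
minors are those in \eqref{eq:f}, and the sign is
$(-1)^{s([k+r])-s(\alpha)}$. This is $(-1)^r$ times the sign in \eqref{eq:f},
since $s([k+r])-s([k-r])=r(2k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=\Sigma_{S,S}=UBU^T$ and $W=\Sigma_{S,R}$. By (ii), $W=UBC$ for some
matrix $C$. Write
\[
  A_m:=\Sigma^{(m)}_{S,S}=UBU^T+\tfrac1mG_m,\qquad
  W_m:=\Sigma^{(m)}_{S,R}=UBC+\tfrac1mH_m,
\]
so that $G_m\to\Sigma^{(1,\infty)}_{S,S}$ and
$H_m\to\Sigma^{(1,\infty)}_{S,R}$. Consider the linear system
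\begin{equation}\label{eq:system}
  \begin{pmatrix}G_m&U\\U^T&-\frac1mB^{-1}\end{pmatrix}
  \begin{pmatrix}Z_m\\Y_m\end{pmatrix}
  =\begin{pmatrix}H_m\\C\end{pmatrix}.
\end{equation}
Its right-hand side converges, and its coefficient matrix $K_m$ has an
invertible limit by (i) and Lemma~\ref{lem:border}. So for large $m$ it has a
unique solution, and $Z_m$ converges to some $Z$.

Block multiplication gives $[\frac1mI_k\mid UB]\,K_m=[A_m\mid0]$. For large
$m$ this product has rank $k$, so $A_m$ is invertible. Multiplying
\eqref{eq:system} on the left by the same factor yields $A_mZ_m=W_m$, and
hence $AZ=W$ in the limit. Therefore
\begin{equation}\label{eq:limit}
  W_m^TA_m^{-1}W_m=W_m^TZ_m\longrightarrow
  W^TZ=Z^TAZ=Z^TAA^+AZ=W^TA^+W.
\end{equation}
Subtracting this from $\Sigma^{(m)}_{R,R}\to\Sigma_{R,R}$ proves the theorem.
\end{proof}

\begin{remark}
For the nonsymmetric version in Remark~\ref{rem:asy}, replace $U^T$ by $V^T$
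throughout. The argument before \eqref{eq:limit} is unchanged. The additional
range condition gives $\Sigma_{R,S}=LA$ for some matrix $L$, and
\eqref{eq:limit} becomes
\[
  \Sigma^{(m)}_{R,S}A_m^{-1}W_m=\Sigma^{(m)}_{R,S}Z_m
  \longrightarrow LAZ=LAA^+AZ=\Sigma_{R,S}A^+W.
\]
\end{remark}

\section{An application involving Toeplitz matrices}\label{sec:toeplitz}

Let $T_n=(-|i-j|)_{i,j\in[n]}$. To apply Theorem~\ref{thm:main} to Lyapunov
models, Lumpp and Drton verify condition (i) for a matrix with blocks $T_n$.
They do so by evaluating Toeplitz determinants and summing \eqref{eq:f} term
by term. With Lemma~\ref{lem:border}, it is enough to know that $T_n$ is
positive definite on the vectors whose entries sum to zero. This fact is
classical \citep{schoenberg}, and we include its short proof.

\begin{lemma}\label{lem:toeplitz}
If $x\in\R^n$ is nonzero and $\one_n^Tx=0$, then $x^TT_nx>0$.
\end{lemma}

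\begin{proof}
For $i<j$, there are $j-i$ integers $t$ with $i\le t<j$. Hence
\[
  x^TT_nx=-2\sum_{t=1}^{n-1}\Big(\sum_{i\le t}x_i\Big)\Big(\sum_{j>t}x_j\Big)
  =2\sum_{t=1}^{n-1}(x_1+\dots+x_t)^2.
\]
As $\one_n^Tx=0$, the last sum vanishes only if $x=0$.
\end{proof}

We obtain the nonvanishing assertion of \citet[Lemma~4.1]{lumpp}, which is the
part of that lemma used in their application.

\begin{proposition}
Let $n_l,n_r\ge1$, and let
\[
  U=\begin{pmatrix}\one_{n_l}&0&0\\0&1&0\\0&0&\one_{n_r}\end{pmatrix},
  \qquad
  G=\begin{pmatrix}T_{n_l}&\ast&0\\ \ast&0&\ast\\0&\ast&T_{n_r}\end{pmatrix},
\]
where the starred blocks are arbitrary. Then $f(U,G)\ne0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:border}, we must show that $Gx+Uy=0$ and $U^Tx=0$ force
$x=0$ and $y=0$. The second equation says that the middle block of $x$ is zero
and that its outer blocks $x_l\in\R^{n_l}$ and $x_r\in\R^{n_r}$ each sum to
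zero. Thus
\[
  0=x^T(Gx+Uy)=x_l^TT_{n_l}x_l+x_r^TT_{n_r}x_r,
\]
and Lemma~\ref{lem:toeplitz} gives $x=0$. Then $Uy=0$, so $y=0$.
\end{proof}

\end{document}
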